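# A Globally Attracting Curve for the Nash Map in Matching Pennies at Every Stake

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nash's better response map depends on the unit in which payoffs are measured. We iterate it for Matching Pennies when the loser pays the winner a stake $c>0$. We prove that for every $c$ there is an invariant Jordan curve that attracts all points except the equilibrium. Earlier theorems treat $c=1$ and sufficiently small $c$. It follows that the map has zero topological entropy, and that for a given stake all periodic orbits other than the equilibrium have the same period. As the stake varies, the rotation number takes every value in $(0,1/4]$. We also show that the conclusion can fail when the two players have different stakes.

## 1 Introduction

Nash [1951] obtained equilibrium points as the fixed points of a map that moves probability toward the pure strategies doing better than average. If mixed strategies describe populations, the iterates of this *Nash map* model repeated myopic revision. The model is a discrete time relative of the dynamics of Brown and von Neumann [1950]; see Hofbauer [2000].

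Skyrms [1990] simulated the iteration for Matching Pennies and inferred convergence to equilibrium. Becker, Chakrabarti, Geller, Kitchens and Misiurewicz [2007] proved otherwise. With payoffs $\pm1$ the equilibrium repels, and an orbit of period eight attracts every other point. They also described the intersection of the images of the square. Their proof rests on a partition into eight regions that the map advances cyclically.

That partition depends on the payoffs being exactly $\pm1$. Multiplying them by $c>0$ changes nothing strategically, but it changes the Nash map. Geller, Kitchens and Misiurewicz [2010] studied this family as $c\to0$. For small $c$ they found attracting invariant closed curves, which converge to a circle after rescaling. We know of no earlier global result for general $c$. Nash maps for games like Matching Pennies have even been listed among the examples of chaotic learning (Falniowski and Mertikopoulos [2024]).

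Our purpose is to determine the global attractor for all $c>0$. It is always a closed disc whose boundary attracts everything but the equilibrium. The long run behavior is therefore governed by a circle homeomorphism.

We borrow from Becker et al. [2007] the device of composing an iterate with the quarter turn symmetry. We also use two classical methods: invariant cone fields (see Katok and Hasselblatt [1995]) and a discrete form of Dulac's area argument. The new work is the construction of a contracted area and of invariant cones for every stake. Section 2 states the results, Section 3 proves them, and Section 4 lists some remaining questions.

## 2 Pennies of Any Denomination

Let the payoff matrices of the Row and Column players be
$$c\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\qquad\text{and}\qquad c\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.$$
The Nash map adds to the probability of each pure strategy the positive part of its payoff advantage over the current mixture, and then normalizes. If $x,y$ are the players' probabilities of Heads, put $u=2x-1$ and $v=2y-1$. On $S=[-1,1]^2$ the map becomes
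$$f_c(u,v)=\bigl(G(u,cv),\,G(v,-cu)\bigr),\qquad
G(u,\tau)=\frac{u+\tau^+(1-u)-\tau^-(1+u)}{1+\tau^+(1-u)+\tau^-(1+u)},$$
where $\tau^\pm=\max\{0,\pm\tau\}$. The equilibrium is the origin. Let $\Omega_c=\bigcap_{n\ge0}f_c^n(S)$.

**Theorem 1** *The following properties hold for every $c>0$.*

1. *The map $f_c$ is a homeomorphism of $S$ onto its image. The origin is repelling and is the only fixed point.*

2. *There is a Jordan curve $\Gamma_c$ of finite length in the interior of $S$ with $f_c(\Gamma_c)=\Gamma_c$. It attracts every point of $S\setminus\{0\}$, uniformly on compact subsets.*

3. *The set $\Omega_c$ is the closed disc bounded by $\Gamma_c$. Its interior is the unstable manifold of the origin.*

4. *The restriction of $f_c$ to $\Gamma_c$ preserves orientation. Its clockwise rotation number $\rho(c)$ is continuous in $c$, tends to $0$ as $c\to0$, and equals $1/4$ for $c\ge2\sqrt2$. The range of $\rho$ is $(0,1/4]$.*

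5. *If $\rho(c)=k/l$ in lowest terms, there is an orbit of least period $l$, and all periodic points except the origin have this least period. If $\rho(c)$ is irrational, the origin is the only periodic point.*

6. *The topological entropy of $f_c$ is zero.*

In particular, every period $l\ge4$ occurs for some stake. Convergence to a periodic orbit, which holds for $c=1$, fails for uncountably many stakes.

Our second result shows that equality of the players' stakes cannot simply be dropped.

**Theorem 2** *Let the Column player's stake be $d\in(0,1/4)$. If the Row player's stake $c$ is sufficiently large, the Nash map $(u,v)\mapsto(G(u,cv),G(v,-du))$ has orbits of least periods $4$ and $6$. Hence no invariant Jordan curve attracts all points other than the origin.*

## 3 Proofs

Write $f=f_c$ and $(u',v')=f(u,v)$. Since $G$ is odd, $f$ commutes with the rotation $\theta(u,v)=(-v,u)$.

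**Proof of property 1.** The function $G$ is continuous, strictly increasing in its first argument and nondecreasing in its second. Let two distinct points differ by $(\Delta u,\Delta v)$. If $\Delta u\ne0$ and $\Delta u\Delta v\ge0$, their images have different first coordinates. Otherwise their images have different second coordinates. So $f$ is injective.

The derivative at the origin is $\begin{bmatrix}1&c\\-c&1\end{bmatrix}$, which multiplies lengths by $\sqrt{1+c^2}$. Finally, for $u\ge0$ and $v>0$,
$$u'v-v'u=(u'-u)v+(v-v')u>0.$$
By symmetry, $f$ turns every nonzero point clockwise through an angle in $(0,\pi)$. $\square$

On the quadrant $u\ge0$, $v>0$, away from the edge $u=1$, we use the coordinates
$$P=\frac{u}{1-u},\qquad Q=\frac{v}{1+v}.$$
We use the same formulas at the image point, even if $v'\le0$. Then
$$P'=P+cv,\qquad Q'=Q-cu. \tag{1}$$
Put $w=u(1+v)$ and $z=(1-u)(1+v)$. We have
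$$v-w=(1-u)(v-P),\qquad w-P=u(v-P),\qquad v-v'=cw(1+v'). \tag{2}$$
Thus $w$ lies between $P$ and $v$, and $P\le v$ is equivalent to $u\le Q$.

Subscripts will denote successive points of a trajectory. In this quadrant $u_n$ does not decrease, $v_n$ does not increase, and $u_1>0$. The second equation of (1) also holds for $u=1$, so there is always a first $N$ with $v_N\le0$. This $N$ is bounded for starting points outside any neighborhood of the origin.

The point $(\hat u,\hat v)=\theta(u_N,v_N)$ satisfies $\hat v=u_N$ and $0\le\hat P=-Q_N<c\hat v$. Hence $R=\theta f^N$ maps
$$D=\{0<v<1,\ 0\le P<cv\}$$
into itself. Every nonzero trajectory visits the quadrants in clockwise order, and from its second change of quadrant onward it enters each one through a rotated copy of $D$.

We regard $D$ as a cylinder with coordinates $\phi=P/(cv)\in\mathbb R/\mathbb Z$ and $v\in(0,1)$. This glues $(0,v)$ to $f(0,v)$. Near a point of $D$, let $\iota$ be the identity for $u\ge0$ and $f$ for $u<0$. Then $\iota$ is a homeomorphism from a planar neighborhood onto a neighborhood in the cylinder.

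**Lemma 1** *$R$ is a continuous injection of the cylinder into itself.*

**Proof.** Near a point with exit time $N$ we have $R=\iota\circ\theta f^N\circ\iota^{-1}$, so $R$ is continuous. For $0<n<N$ we have $P_n\ge cv_0\ge cv_n$, so these intermediate points lie outside $D$. Injectivity now follows from that of $f$. $\square$

Write tangent vectors as $(p,q)=(dP,dQ)$. The derivative of (1) is
$$M=\begin{bmatrix}1&a\\-b&1\end{bmatrix},\qquad a=c(1+v)^2,\quad b=c(1-u)^2,\quad J=\det M=1+c^2z^2 .$$
On each set where $N$ is constant, $R$ is given by a rational formula. Its derivative is $DR=TM_{N-1}\cdots M_0$, where
$$T(p,q)=(-q,\kappa p),\qquad \kappa=\Bigl(\frac{1-\hat v}{1+\hat v}\Bigr)^2=(1+2P_N)^{-2}.$$

**Lemma 2** *Let $H=P^2+Q^2$. Then $\hat H>\kappa J_0\cdots J_{N-1}H$ on $D$. That is, $R$ strictly contracts the measure $dP\,dQ/H$.*

**Proof.** Expanding (1) gives
$$H'-JH=2cuv\,[P+Q'+cv(1-u)].$$
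This is nonnegative before the last step. At the last step $u,v>0$ and
$$\hat H/\kappa=H'+4P'(1+P')Q'^2.$$
If $P+Q'\ge0$, we are done. Otherwise $|Q'|>u$, so $JH-H'<2cuv|Q'|\le2P'Q'^2$, which again suffices. $\square$

**Lemma 3** *There is an annulus $\mathcal A=\{v_-\le v\le v_+\}$ in the cylinder with $R(\mathcal A)\subset\mathcal A$ that contains every set $X\subset D$ with $R(X)=X$ and $\inf_Xv>0$. For $c>1$ we may take $v_-=1-1/c$ and $v_+=1-1/(2c)$. For $c\le1$ we may take $v_+=1/2$ and some $v_->0$.*

**Proof.** We first show that $cv_0\le P_N\le2Cv_0$, where $C=\max\{c,1\}$. The lower bound is clear.

Let $c\ge1$. Then $u_1\ge Q_0$, so $N\le2$. If $N=1$, the upper bound follows from $P_0<cv_0$. If $N=2$, then $P_0<v_0$, and (2) gives
$$v_0-v_1\ge cP_0. \tag{3}$$
Hence $P_2=P_0+cv_0+cv_1\le2cv_0$.

Let $c<1$, and let $m$ be the last index with $P_m\le v_m$. Since $Q_{N-1}\le cu_{N-1}$, we have $0\le m\le N-2$. By (2), each step before the last changes $P+v$ by at most $c(1-u)(v-P)$. Therefore
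$$P_N\le P_{N-1}+v_{N-1}\le P_{m+1}+v_{m+1}\le2v_m\le2v_0.$$

We have proved that
$$\frac{cv}{1+cv}\le\hat v\le\frac{2Cv}{1+2Cv}.$$
The stated constants are the positive fixed points of these increasing bounds. This gives everything except the lower bound for $c\le1$.

In that case $N\ge2$. As $v\to0$ we have $\kappa\to1$ and $J_0,J_1\to1+c^2$. Since $H\ge Q^2$ and $\hat H\le(1+c^2)\hat v^2$, Lemma 2 gives a small $\eta>0$ such that $\hat v\ge(1+\eta)v$ for $v\le\eta$. Take $v_-=c\eta/(1+c\eta)$. $\square$

Next we define the cones. For $c\ge1$ put
$$V^+=\bigl(P,\ Q(1-Q)\bigr),\qquad V^-=\bigl(c,\ -(1+v)^{-2}\bigr).$$
For $c<1$ put $\delta=1-c$, $\lambda=2\delta/(2+c)$, and
$$V^+=\Bigl(P+\lambda v,\ \frac{v-\lambda P(1-v)^2}{(1+v)^2}\Bigr),\qquad V^-=\bigl(v-P,\ -u-Q(1-Q)\bigr).$$
Let $\mathcal K$ be the field of convex cones spanned by $V^+$ and $V^-$. Each cone contains $(1,0)$.

**Lemma 4** *On $\mathcal A$, the derivative $DR$ maps each cone of $\mathcal K$ into the cone at the image point.*

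Measure the angle of a vector clockwise from $(0,1)$. The comparison vectors below have angles in $[0,3\pi/2)$. The matrix $M$ increases angles by an amount in $(0,\pi)$, and $T$ decreases the angles of the coordinate directions by $\pi/2$. We follow angles in $\mathbb R$, without reducing them modulo $2\pi$. Then $M$ and $T$ preserve their order, which we denote by $\succeq$. It suffices to prove
$$DR\,V^+\succeq\hat V^+,\qquad DR\,V^-\preceq\hat V^-.$$

We use two elementary tests.

* If $V=(p,q)$ with $p>0$, and $\xi=V+(E_1,E_2)$ has angle in $(0,2\pi)$, then $E_1q\ge E_2p$ implies $\xi\succeq V$.
* Among vectors $(p,-r)$ with angles in $(\pi/2,3\pi/2)$, the angle decreases as $p/r$ increases.

**Proof of Lemma 4 for $c\ge1$.** The vector $M_0V^-$ is a positive multiple of $(0,-1)$. If $N=1$, then $DR\,V^-$ has direction $(1,0)$. If $N=2$, it has $d\hat P>0$ and
$$\frac{d\hat v}{d\hat P}=-\frac{c(1+v_1)^2}{(1+P_2)^2}\ge-\frac1c,$$
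because $P_1\ge cv_0\ge c-1$. This settles $V^-$.

At the last step, $T$ sends $(P'(1+P'),Q')$ to $\hat V^+$. So we need the form
$$\omega(p,q)=Q'p-P'(1+P')q$$
to be nonnegative on the iterated vector. Let $Z=(P,Q(1-Q))$ at any point of the quadrant. Direct computation gives
$$MZ=Z'-\bigl(0,\ cu(2Q'+(c-1)u)\bigr),\qquad \omega(MZ)=-P'Q(1-Q)F,$$
where
$$F=P+(c-1)v-c^2u(1-u)(1+v)^2.$$
For fixed $v$, the function $F$ is convex in $u$. At $u=Q/c$ it equals $-(1+P')(1+v)(Q-u)\le0$. At $P=cv$,
$$\frac Fv=2c-1-\frac{c^3(1+v)^2}{(1+cv)^2}\le-\frac{(c-1)^2(2c+1)}{(1+c)^2}\le0. \tag{4}$$
If $N=1$, then $u$ lies between these two values, so $F\le0$ as required.

Let $N=2$. Write $s=v_0$, and let symbols without subscripts refer to point $1$. There the vector is $Z-(0,\varepsilon)$, with
$$\varepsilon\ge2cu_0Q=2Q(1-Q)\frac{s-v}{1+s}.$$
The value of $\omega$ on its image is at least $P'[\varepsilon(1+P')-Q(1-Q)F]$. It remains to show that
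$$F\le\frac{2(s-v)(1+P')}{1+s}. \tag{5}$$
We have $cv\le P\le2cs\le2c-1$. The function $F-(P-cv)$ is convex in $u$. It is nonpositive at $P=cv$ by (4), and it equals $-(2c-1)(1-v)^2/4$ at $P=2c-1$. Hence, by (3),
$$F\le P-cv=P_0+c(s-v)\le(c+1/c)(s-v).$$
Since $s\ge1-1/c$,
$$\frac{2(1+P')}{1+s}\ge\frac{2(1+cs)}{1+s}\ge\frac{2c^2}{2c-1}\ge c+\frac1c.$$
This proves (5). $\square$

For the rest of the proof of Lemma 4, let $c<1$. Then $0<v_n\le1/2$ for $0\le n<N$. Define
$$\varepsilon_1=cw(v-v')=c^2w^2(1+v'),\qquad \varepsilon_2=c^2v^2(1-u)^2(1-u'),\qquad g=cv(2P-\delta v).$$
We have $M(v,-u)=(v',-u')-(\varepsilon_1,\varepsilon_2)$.

**Proof of the inequality for $V^-$ when $c<1$.** At each point $n<N$ let $W=(p,-r)$, where
$$p=v-P(1+P),\qquad r=u+Q-\nu,\qquad \nu=Q(1-Q)p^+\le Q^2.$$
At point $0$, comparison of coordinates gives $V^-\preceq W$. Write $MW=(\tilde p,-\tilde r)$. Then
$$\tilde p=p'+E,\qquad E=g-\varepsilon_1+cvp^+,\qquad \tilde r=u'+Q'+\varepsilon_2-\nu>0.$$

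Consider first a step with $v'>0$. We claim that
$$E\ge cvp^+\quad\text{if }2P\ge v,\qquad\qquad E\ge\tfrac35c^2v^2\quad\text{if }2P\le v. \tag{6}$$
If $P\ge v$, then $\varepsilon_1\le cPv\le g$. If $v/2\le P\le v$, then
$$\varepsilon_1\le c^2vP\frac{(1+v)^2}{1+P}\le2c^2vP\le g.$$
If $P\le v/2$, then $w\le\frac35v$ and $w(1+v)\le\frac94P$. Therefore
$$E=c^2v^2+cvP(1-P)-\varepsilon_1\ge c^2v\bigl(v+\tfrac34P-\tfrac{27}{20}P\bigr)\ge\tfrac7{10}c^2v^2.$$
This proves (6), and in particular $E\ge0$.

We now show that $MW\preceq W'$, that is, $\tilde p/\tilde r\ge p'/r'$. Since $p-p'\ge cv(1+cv)$, there are three cases.

*Case $p'\ge0$.* Using $1+cv\ge\sqrt c\,(1+v)$, we get
$$\nu-\nu'\ge\frac{cv^2(1+cv)}{(1+v)^2}\ge\frac{c^2v^2}{1+cv}\ge\varepsilon_2.$$
Thus $\tilde r\le r'$ and $\tilde p\ge p'\ge0$.

*Case $p\le0$.* Here $\tilde r\ge r'$, $\tilde p\ge p'$ and $p'<0$, which suffices.

*Case $p>0>p'$.* We may assume that $\tilde p=p-ar<0$. Since $\tilde r=r+bp\ge r$,
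$$\tilde pr'-p'\tilde r\ge Er-\nu|\tilde p|.$$
Moreover,
$$\nu|\tilde p|=Q(1-Q)p(ar-p)\le r\min\bigl\{cvp,\ \tfrac14c^2v(1+v)^2r\bigr\}.$$
If $2P\le v$, then $(1+v)^2r\le(1+v)(w+v)\le\frac{12}5v$. So either alternative in (6) gives $Er\ge\nu|\tilde p|$.

At the last step $P>v$, so $\nu=0$ and $\varepsilon_1\le g+cw|v'|$. Thus
$$\tilde r\ge\hat v-\hat P,\qquad -\tilde p\le P'(1+P')+(1+cw)\hat u.$$
Now $\kappa P'(1+P')=\hat Q(1-\hat Q)$ and $\kappa(1+cw)\le1$. Both coordinates of $TMW$ are therefore at least those of $\hat V^-$, so $TMW\preceq\hat V^-$. $\square$

**Proof of the inequality for $V^+$ when $c<1$.** For a parameter $s\ge0$ put
$$V_s=\bigl(P(1+s)+\lambda v,\ Q-\lambda u\bigr).$$
Let $V_s'$ be this vector at the next point, with the same value of $s$. Then
$$MV_s=V_s'-\bigl(cv(s-v)+\lambda\varepsilon_1,\ cu(1-u)(s-P)+\lambda\varepsilon_2\bigr). \tag{7}$$
Its second coordinate $q'=Q'-\lambda u'$ satisfies
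$$q'\le Q-u\quad\text{if }P\le v,\qquad\qquad q'\le0\quad\text{if }P\ge v. \tag{8}$$
Indeed, if $P\le v$, then $u\le1/3$ and $P'\ge(1+c)P$. Hence $u'\ge(1+c/2)u$, that is, $\lambda u'\ge\delta u$. The second statement follows because $q'$ decreases with $P$.

Let $\xi_n$ be the image of $V^+$ at point $n$, and let $m\le N-2$ be the last index with $P_m\le v_m$.

*Step 1: $\xi_1\succeq V_{v_0}$.* At point $0$ write $P=tv$ with $0\le t<c$. Put
$$\alpha=u/Q=tz,\qquad A=3-v-t(1-v)^2\ge2.$$
Then $(1+v)V^+=V_v+\lambda(v^2,uQA)$. By (7), its image is $V_v'+(E_1,E_2)$, where
$$E_1=\lambda(v^2+cwvA-\varepsilon_1)\ge\lambda v^2(1+c\alpha),$$
$$E_2=\lambda(uQA-bv^2-\varepsilon_2)-cu(1-u)(v-P).$$
Write $V_v'=(p',q')$, and note that $0<p'\le(1+c)v(1+v)$. We must prove $E_1q'\ge E_2p'$.

If $t=0$, then $E_2<0$. If $t>0$, then $E_2=\lambda\alpha Q^2B$, where
$$B=A-\frac ct\,z\bigl(1+c(1-u')\bigr)-\frac{cz(1-t)}{\lambda}.$$
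For fixed $v$, both $\alpha$ and $B$ are at most their values at $t=c$, and $q'$ is at least its value there. For $B$ this holds because $z$ and $1-u'$ decrease with $t$, while $z\ge1$ and $A(t)-A(c)\le c-t\le c/t-1$.

Put $z_j=(1+v)/(1+jcv)$ for $j=1,2$. At $t=c$, the product $\alpha B$ equals
$$K=cz_1\bigl[3-v-c(1-v)^2-(1+c^2/2)z_1-2cz_2\bigr],$$
and
$$q'=Q(1-c^2z_1-2c\lambda z_2)\ge\delta Qh,\qquad h=1-\frac{2c(2z_2-1)}{2+c}.$$
It is enough to prove
$$h>0,\qquad K\le\delta h\,\frac{1+c^2}{1+c}. \tag{9}$$
For then $q'>0$, and either $E_2\le0$ or
$$\frac{E_2}{E_1}\le\frac{K}{(1+c^2)(1+v)^2}\le\frac{q'}{p'}.$$

Suppose $c\le1/2$. Then $1\le z_2\le3/(2+2c)$, so
$$h\,\frac{1+c^2}{1+c}\ge\frac{(2-c+3c^2)(1+c^2)}{(2+c)(1+c)^2}
=\frac12+\frac{(1-2c)(2-3c-3c^3)}{2(2+c)(1+c)^2}\ge\frac12.$$
Also $K\le cz_1[3\delta-(1+c^2/2)z_1]$. For $c\le1/3$ this is at most $\frac94c\delta^2\le\delta/2$. For $1/3\le c\le1/2$ its maximum over $z_1\ge1$ is at $z_1=1$, and
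$$\delta-2K\ge c^3-(1-2c)(3c-1)\ge c^3-c^2/4\ge0.$$
So (9) holds.

Suppose $c\ge1/2$. Then $3/(2+2c)\le z_2\le1$, so
$$h\,\frac{1+c^2}{1+c}\ge\frac{(2-c)(1+c^2)}{(2+c)(1+c)}=\delta+\frac{2c(2c-1)}{(2+c)(1+c)}\ge\delta.$$
In $K$ use $3-v-c(1-v)^2\le2+1/(4c)$ and the lower bound on $z_2$. The resulting expression decreases for $z_1\ge1$. Hence
$$K\le\frac14+c-\frac{3c^2}{1+c}-\frac{c^3}2.$$
The right side equals $3/16$ at $c=1/2$ and has derivative less than $-1$ on $[1/2,1]$. Thus $K\le3/4-c\le\delta^2$, and (9) holds again.

*Step 2: $\xi_{n+1}\succeq V_{v_n}$ for $0\le n\le m$.* First observe that if $n\le m$ and $P_{n+1}\le v_n$, then $u_n,u_{n+1}\le Q_n$. Therefore
$$Q_{n+1}-\lambda u_{n+1}\ge(\delta-\lambda)Q_n\ge0.$$
At such a point, lowering $s$ does not increase the angle of $V_s$.

By induction, it thus suffices to show that $MV_v\succeq V_v'$ when $P\le v$. Write $V_v'=(p',q')$. We have $\varepsilon_1\le c^2uv(1+v)^2$ and $p'\ge cv(1+v)$. By (8), $q'\le(1-u)(v-P)/(1+v)$. Hence
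$$\lambda\varepsilon_1q'\le cu(1-u)(v-P)p',$$
and (7) gives the claim.

*Step 3: the point $m+1$.* At points with $P>v$ define
$$U=V_{P'}'-\lambda(\varepsilon_1,\varepsilon_2)=MV_P+(g,0).$$
By (8), its second coordinate is negative. Since $g\ge c(1+c)vP>0$, we have $MV_P\succeq U$.

We claim that $MV_s\succeq U$ at point $m+1$, where $s=v_m$. Put $\sigma=P-s$ and $q=Q-\lambda u$. If $\sigma\le0$, the observation in Step 2 gives $V_s\succeq V_P$. The same relation holds if $\sigma>0$ and $q\le0$. We may therefore assume that $\sigma,q>0$.

Write
$$MV_s=(p^*,-r^*)=U-(g,0)-\sigma P(1,-b).$$
Since $bp^*-r^*=Jq$, the claim follows from
$$r^*>0,\qquad g\,r^*\ge J\sigma Pq. \tag{10}$$
By (8), $q\le Q_m-u_m$. Hence
$$r^*\ge\frac{cP(1+s)}{(1+P)^2}-Q_m+u_m
=\frac{c\sigma(1-u-Q_m)}{1+P}+\frac{\sigma+csP_m}{(1+P_m)(1+s)}
\ge\frac{\sigma\,(1+c(1-u))}{1+P}.$$
The last inequality uses $cP_m\ge\sigma$ and $(1+P)/(1+P_m)\ge1+cQ_m$. Since $z\le1$ here, we also have
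$$J\le1+cz\le(1+v)(1+c(1-u)).$$
With $g\ge c(1+c)vP$, these bounds reduce (10) to $c(1+c)Q\ge(1+P)q$, that is,
$$Q(1+P-c-c^2)\le\lambda P. \tag{11}$$

We may assume that the left side of (11) is positive. Write $P_m=(1-e)s$, so that $0\le e<c$. Then
$$P=(1+c-e)s,\qquad Q\le\frac{(\delta+ce)s}{1+s}.$$
For fixed $e$, the quotient $(1+P-c-c^2)/(1+s)$ increases with $s$, and $s\le1/2$. So it suffices to show that the following quantity is nonnegative:
$$3\lambda(1+c-e)-(\delta+ce)(3-c-2c^2-e)
=\frac{c\delta^2(1+e)}{2+c}+2\delta(c-e)(1+c-ce)+ce^2(2c-1).$$
For $c\ge1/2$ every term on the right is nonnegative. For $c\le1/2$ the first term dominates the last, since
$$e^2(1-2c)\le\frac1{27}<\frac1{10}\le\frac{\delta^2}{2+c}.$$
This proves the claim.

*Step 4: the remaining points.* At each point $n$ with $m<n<N-1$, we have $U\succeq V_{P'}'$ by (8). Together with Step 3 and $MV_P\succeq U$, this shows by induction that $\xi_N\succeq U$, where $U$ is computed at point $N-1$.

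At that point $v'-\varepsilon_1=(1+v)(Q-cw)\le Q'\le0$. Therefore
$$U\succeq\bigl(P'(1+P')+\lambda Q',\ Q'-\lambda u'\bigr).$$
The vector on the right has positive first coordinate, and $T$ sends it exactly to $\hat V^+$. This completes the proof of Lemma 4. $\square$

**Proof of property 2.** We first show that $\gamma=\bigcap_{n\ge0}R^n(\mathcal A)$ is a Lipschitz circle in the cylinder.

We have $cv^2d\phi=v\,dP-P\,dv$. From the formulas for $V^\pm$, there is $L>0$ such that every vector of $\mathcal K$ over $\mathcal A$ satisfies
$$d\phi\ge0,\qquad dv+L\,d\phi\ge0.$$
With the new angular coordinate $\psi=\phi+v/(2L)$, this gives $|dv|\le2L\,d\psi$.

The two boundary circles of $\mathcal A$ are tangent to $\mathcal K$. On $\mathcal A$ the map $R$ has finitely many rational branches with semialgebraic domains. By Lemmas 1 and 4, the images of the boundary circles under $R^n$ are piecewise smooth Jordan curves tangent to $\mathcal K$. The coordinate $\psi$ strictly increases along them, and a Jordan curve winds at most once around the cylinder. So they are graphs of $2L$-Lipschitz functions of $\psi$.

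The sets $R^n(\mathcal A)$ are the nested annuli between these graphs. Hence $\gamma$ is the closed region between two Lipschitz graphs. Since $R(\gamma)=\gamma$, Lemma 2 shows that $\gamma$ has measure zero. The two graphs therefore coincide.

Now we return to the square. Choose a small open disc $\mathcal B$ centered at the origin, on whose closure $f$ multiplies distances from the origin by at least a fixed factor greater than $1$. By property 1, $\mathcal B\subset f(\mathcal B)$ and $f(S\setminus\mathcal B)\subset S\setminus\mathcal B$. Define
$$\Gamma=\bigcap_{n\ge0}f^n(S\setminus\mathcal B).$$
This set is nonempty, compact and connected, and $f(\Gamma)=\theta(\Gamma)=\Gamma$. It uniformly attracts every compact subset of $S\setminus\{0\}$. It consists exactly of the points having an infinite backward trajectory bounded away from the origin.

Exit times from quadrants are bounded on $\Gamma$. So every full trajectory in $\Gamma$ enters each quadrant through a rotated copy of $D$, in the past as well as in the future. Consequently $R(\Gamma\cap D)=\Gamma\cap D$, and Lemma 3 gives $\Gamma\cap D\subset\gamma$. Conversely, a backward $R$-trajectory in $\gamma$ yields a backward $f$-trajectory bounded away from the origin. Thus $\Gamma\cap D=\gamma$.

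By injectivity, a point lies in $\Gamma$ if and only if its image does. The local homeomorphisms $\iota$ therefore show that $\Gamma$ is a one-dimensional manifold near each point of $\Gamma\cap D$. Every point of $\Gamma$ is obtained from such a point by a rotation and a bounded number of iterations. These maps are Lipschitz, and they are local homeomorphisms of the open square into itself. So $\Gamma$ is a compact connected one-dimensional manifold of finite length, without boundary, in the open square. It is the required Jordan curve. $\square$

**Proof of property 3.** Since $f$ is an embedding and $f(\Gamma)=\Gamma$, it maps the closed disc bounded by $\Gamma$ onto itself. This disc lies in $\Omega_c$. By Brouwer's theorem it contains the origin, and hence $\mathcal B$.

The backward trajectory of a point of $\Omega_c\setminus\Gamma$ enters $\mathcal B$ and converges to the origin. Any point with such a backward trajectory lies inside $\Gamma$. This proves both assertions. $\square$

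**Proof of property 4.** Let $\Delta_c\in(0,\pi)$ be the clockwise angle from a nonzero point to its image. It is jointly continuous in the point and $c$. Since $\Gamma_c$ surrounds the origin, $f_c$ preserves its orientation, and
$$\rho(c)=\frac1{2\pi}\int\Delta_c\,d\mu$$
for every invariant probability measure $\mu$ on $\Gamma_c$.

The disc $\mathcal B$ can be chosen independently of $c$ near any $c_0>0$. As $c\to c_0$, each weak limit of such measures is $f_{c_0}$-invariant and supported outside $\mathcal B$, hence on $\Gamma_{c_0}$. This proves continuity.

A trajectory on $\Gamma_c$ spends a bounded number $N\ge1$ of steps in each quadrant, so $0<\rho(c)\le1/4$. By (1),
$$v_0/2\le Q_0\le cNP_{N-1}\le c^2N^2v_0.$$
Hence $\rho(c)\le c\sqrt2/4$, which tends to $0$ with $c$.

Finally, for $\tau\ge1$ set
$$v=\frac{\sqrt{\tau^2+1}}{\tau+1},\qquad P=\tau Q,\qquad c=(1+P)(1+1/\tau).$$
Then (1) gives $P'=v/(1-v)$ and $Q'=-P$, so $f_c(u,v)=(v,-u)$. This orbit has rotation number $1/4$. The parameter $c$ equals $2\sqrt2$ at $\tau=1$ and tends to infinity with $\tau$. The remaining assertions follow from the intermediate value theorem. $\square$

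**Proof of properties 5 and 6.** By property 2, all periodic orbits and all invariant probability measures are carried by $\Gamma_c\cup\{0\}$. We use three standard facts (Katok and Hasselblatt [1995]):

* An orientation preserving circle homeomorphism has periodic points exactly when its rotation number is rational, and their least period is then the reduced denominator.
* A circle homeomorphism has zero entropy.
* The topological entropy of a continuous self-map of a compact metric space is the supremum of the entropies of its invariant probability measures.

The first gives property 5, and the other two give property 6. $\square$

**Proof of Theorem 2.** Let $f$ now denote the map with stakes $c$ and $d$. It is odd and injective. As $c\to\infty$ it converges to
$$\Phi(u,v)=(\operatorname{sgn}v,\ G(v,-du)),$$
uniformly on each set $|v|\ge\eta>0$.

Put $\chi(\tau)=(\tau+d)/(1+2\tau+2d)$. We have $\chi(0)<d$, and $\chi(d)>d$ because $d<1/4$. So for $k=1,2$ the contraction $\tau\mapsto kd-\chi(\tau)$ has a fixed point $\tau_k\in(0,d)$.

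Start $\Phi$ at $(-1,v)$, with $\tau=v/(1-v)$ near $\tau_k$. After one step $u=1$ and $Q=\chi(\tau)$. Each of the next $k$ steps lowers $Q$ by $d$, and $Q$ first becomes negative at the last of them. Thus $-\Phi^{k+1}$ acts on this part of the edge $u=-1$ by $\tau\mapsto kd-\chi(\tau)$.

It follows that $-\Phi^{k+1}$ maps a suitable thin rectangle $[-1,-1+\eta]\times I$ into $\{-1\}\times\operatorname{int}I$. For large $c$, the map $-f^{k+1}$ sends this rectangle into itself, so it has a fixed point there. Along the $f$-trajectory of this point, $v$ is alternately positive for $k+1$ steps and negative for $k+1$ steps. Its least period is therefore $2k+2$.

A Jordan curve attracting all nonzero points would contain both orbits. No circle homeomorphism has least periods $4$ and $6$ together. $\square$

## 4 Conclusion

The size of a common stake affects how fast play circulates and whether there are cycles. For every such stake, however, play that starts away from equilibrium approaches one closed curve, and the entropy is zero. With different stakes, cycles of different lengths can coexist.

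We have not determined whether $\rho(c)$ is monotone, or whether the motion on $\Gamma_c$ is conjugate to a rotation when $\rho(c)$ is irrational. It also remains to decide which pairs of unequal stakes admit a globally attracting curve, and whether some of the others give positive entropy.
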